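\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\nv}{n_{\mathrm{valid}}}
\newcommand{\nt}{n_{\mathrm{train}}}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 3$'$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Sharp Computational Threshold for Federated Learning\\ on Adaptively Weighted Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node with few samples wants to learn a $d$-dimensional model that also minimizes an unknown weighted average of the losses of $K$ other nodes. For smooth and strongly convex losses, we determine when an efficient algorithm can do this from a validation set whose size scales with $K$ instead of $d$. Let $\kappa_0$ and $\kappa_1$ be the condition numbers of the target and of the other nodes. If $(\sqrt{\kappa_0}-1)(\sqrt{\kappa_1}-1)<2$, a one-pass method with logarithmically many rounds of communication has excess risk $O(K/\nv+d/\nt)$. If the product exceeds $2$, every algorithm with $e^{o(K)}$ gradient and Hessian evaluations has worst-case excess risk $\Omega(d/\nv)$, the rate of local training, even with unlimited training data. On the same instances, a global solution of the bilevel problem for the weights attains the fast rate. For equal condition numbers the threshold is $3+2\sqrt2$. Below it, we find the exact factor by which efficient methods must amplify misspecification. Assuming that learning parities with noise is hard, the same threshold and factor govern polynomial-time algorithms that are given the losses explicitly.
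\end{abstract}

\section{Introduction}
In federated learning (FL), a node that lacks data can borrow from others, provided it finds out how much to rely on each of them. Huang, Lin, Street and Baek~\cite{huang} let the node choose these weights on its own validation set by bilevel optimization. The same formulation is used in multiple-source adaptation~\cite{mansour} and in the choice of training data mixtures~\cite{das}. Its attraction is that the validation set has to determine only $K$ weights, while the $d\gg K$ model parameters are fitted on the plentiful external data.

The goal of the node, called node $0$ or the \emph{center}, is to approximate
\begin{equation}\label{eq:P}
\theta^*=\argmin_{\theta\in\R^d}\big\{L_0(\theta):=\E_{z\sim p_0}[l(\theta;z)]\big\}.\tag{P}
\end{equation}
It holds $\nv$ samples from $p_0$. Each node $k\in\mathcal K:=\{1,\dots,K\}$ holds $\nt$ samples from a distribution $p_k$, and all samples are independent. We write $L_k$ and $\widehat L_k$ for the expected and empirical losses of node $k$. For $w$ in the probability simplex $\Delta_K$, let
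\[
L_w:=\sum_{k=1}^K w_kL_k,\qquad \theta(w):=\argmin_\theta L_w(\theta),\qquad \widehat\theta(w):=\argmin_\theta\sum_{k=1}^Kw_k\widehat L_k(\theta).
\]
With $\Delta_K^b:=\{w\in\Delta_K:\max_kw_k\le b\}$, the estimator of \cite{huang} is $\widehat\theta(\widehat w)$, where
\begin{equation}\label{eq:Phat}
\widehat w\in\argmin_{w\in\Delta_K^b}\widehat L_0(\widehat\theta(w)).\tag{$\widehat{\mathrm P}$}
\end{equation}
The basic hypothesis there is \emph{learnability}: $\theta(w^*)=\theta^*$ for some $w^*$.

The generalization bounds of \cite{huang} concern a global solution of \eqref{eq:Phat}. That problem is non-convex in general, and the accompanying algorithm then finds only a stationary point. The question that motivates the approach therefore remains: \emph{does learnability allow an efficient algorithm to beat local training?}

The \emph{main contribution of this paper} is an answer for smooth and strongly convex losses. It depends on the condition number $\kappa_0$ of $L_0$ and the condition number $\kappa_1$ of $L_1,\dots,L_K$, through the inequality
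\begin{equation}\label{eq:threshold}
(\sqrt{\kappa_0}-1)(\sqrt{\kappa_1}-1)<2.
\end{equation}
When \eqref{eq:threshold} holds, a simple algorithm replaces the local rate $d/\nv$ by $K/\nv+d\|w^*\|^2/\nt$ in logarithmically many rounds (Theorem~\ref{thm:upper}). When the inequality is reversed, no algorithm with subexponentially many queries improves on the local rate by more than a constant factor in the worst case (Theorem~\ref{thm:oracle}). The obstacle is computational, since a global solution of \eqref{eq:Phat} attains the fast rate on the hard instances (Proposition~\ref{prop:global}). Under a standard cryptographic assumption, the obstacle remains for explicit, efficiently computable losses (Theorem~\ref{thm:lpn}). Both lower bounds apply to all learners, including those that never compute a weight vector.

\section{Related Work}
Our starting point is \cite{huang}, which builds on \cite{chen}. Under learnability, its bound has a term of order $\nt^{-1/4}$ and a term of order $\nv^{-1/2}$ that carries the full complexity of the model class. It proves an advantage over local training when there are identical neighbors, an error bound condition holds, and all nodes are close to the target. Mansour et al.~\cite{mansour} show that, for a target close to a mixture of the sources, the validation term can be reduced to $\widetilde O(\sqrt{K/\nv})$. Their algorithm trains a model for each point of an exponentially large cover of $\Delta_K$, and their gradient-based variant for strongly convex losses is solved heuristically. Chakraborty and Maity~\cite{chakraborty} study the statistical cost of adapting to unknown source biases. We are not aware of an earlier computational threshold for learning under the learnability hypothesis.

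On the optimization side, Roy, So and Ma~\cite{roy} find stationary points of problems of the form \eqref{eq:Phat}, and Das et al.~\cite{das} analyze how many inner steps to take between weight updates. Optimization over a Pareto set is NP-hard~\cite{fulop}. This does not imply hardness of learning, because a learner is not obliged to solve \eqref{eq:Phat}.

The update in our algorithm is close to known ones. FedGP~\cite{jiang} projects the target gradient on each source gradient, and its error is bounded through the distance between source and target gradients. MeritFed~\cite{tupitsa} re-optimizes aggregation weights in every round. It competes with averaging over identical neighbors, up to the accuracy with which a subproblem on the true target loss is solved. Projecting noisy gradients on a subspace obtained from auxiliary data is also used in private learning~\cite{zhou}. What we add is a global guarantee from learnability alone, together with lower bounds showing that its range of validity is the best possible, apart from the boundary.

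Inequality \eqref{eq:threshold} is classical in matrix analysis. It guarantees that $AB+BA$ is positive definite for all positive definite $A,B$ with condition numbers $\kappa_0,\kappa_1$ \cite{strang,nicholson}, and its reading in terms of angles is due to Gustafson~\cite{gustafson}. Our query lower bound uses the standard device of hiding random directions from an oracle~\cite{nemirovski,woodworth}. Cryptographic gaps in sample complexity go back to \cite{decatur}. Our reduction writes a noise distribution as a mixture of noisy parities, an idea related to the linearization step of \cite{golowich}.

\section{Generalization Performance}
Norms are Euclidean for vectors and spectral for matrices.

\begin{assumption}[Curvature]\label{as:curv}
$L_0$ is $\mu_0$-strongly convex with a $\kappa_0\mu_0$-Lipschitz gradient. For $k\in\mathcal K$, $L_k$ is $\mu_1$-strongly convex with a $\kappa_1\mu_1$-Lipschitz gradient.
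\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
There are $\sigma,\nu\ge0$ such that, for all $\theta$, all $k\in\{0,\dots,K\}$ and $z\sim p_k$, the vector $\nabla l(\theta;z)$ has mean $\nabla L_k(\theta)$ and covariance at most $(\sigma+\nu\|\theta-\theta^*\|)^2I$.
\end{assumption}

Assumption~\ref{as:noise} takes the place of the boundedness and covering conditions in \cite{huang}. It bounds the noise in each direction, so the total variance can be of order $d$ and local training has the rate $d/\nv$. The term with $\nu$ accommodates least squares with Gaussian features.

\begin{assumption}[Learnability]\label{as:learn}
There is $w^*\in\Delta_K$ with $\theta(w^*)=\theta^*$.
\end{assumption}

\begin{assumptionprime}[Matching losses]
There is $w^*\in\Delta_K$ such that $L_0-L_{w^*}$ is constant.
\end{assumptionprime}

Assumption 3$'$ implies Assumption~\ref{as:learn}. It holds when $p_0$ is a mixture of $p_1,\dots,p_K$. In particular, it holds with $\|w^*\|^2=1/J$ when $J$ nodes have distribution $p_0$.

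For $i\in\{0,1\}$, define $\phi_i\in[0,\pi/2)$ by $\sin\phi_i=(\kappa_i-1)/(\kappa_i+1)$, and let
\begin{equation}\label{eq:Gamma}
\Gamma:=\cos(\phi_0+\phi_1)=\frac{\big[2-(\sqrt{\kappa_0}-1)(\sqrt{\kappa_1}-1)\big]\big[(\sqrt{\kappa_0}+1)(\sqrt{\kappa_1}+1)-2\big]}{(\kappa_0+1)(\kappa_1+1)}.
\end{equation}
Thus \eqref{eq:threshold} is equivalent to $\Gamma>0$. For $\kappa_0=\kappa_1=\kappa$ it reads $\kappa<3+2\sqrt2$.

Our first theorem concerns Algorithm~\ref{alg:main} of Section~\ref{sec:alg}, which uses $ST$ rounds of communication and reads each sample at most once. The theorem does not require learnability. The proofs of all theorems are in Appendix~\ref{app:proofs}.

\begin{theorem}[Efficient learning below the threshold]\label{thm:upper}
Suppose Assumptions~\ref{as:curv} and \ref{as:noise} hold and $\Gamma>0$. Let $\eta\in(0,1/4]$, $T=\lceil\kappa_0^2/(\eta\Gamma)^2\rceil$, $S\ge1$ and $\nv,\nt\ge2ST$. Define
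\[
\mathcal E(w):=\frac{\sqrt T}{\Gamma}\left(\frac1{\mu_0}\sqrt{\frac K{\nv}}+\frac{\|w\|}{\mu_1}\sqrt{\frac d{\nt}}\right).
\]
For every $w\in\Delta_K$ with $2\sqrt S\,\nu\,\mathcal E(w)\le\eta$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:upper}
\big(\E\|\theta^{(S)}-\theta^*\|^2\big)^{1/2}\le\frac{\|\theta(w)-\theta^*\|}{(1-2\eta)\,\Gamma}+8\sigma\mathcal E(w)+3^{-S}\|\theta^*\|.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose Assumptions~\ref{as:curv} and \ref{as:noise} hold, and treat $\mu_i,\kappa_i,\sigma,\nu$ and a bound on $\|\theta^*\|$ as constants. Suppose that either Assumption~\ref{as:learn} and \eqref{eq:threshold} hold, or Assumption 3$'$ holds. Let $S=\lceil\log\nv\rceil\ge 1$. There are constants $T$ and $C$ such that, if $\nv\ge CSK$ and $\nt\ge CS(1+d\|w^*\|^2)$, then
\[
\E L_0(\theta^{(S)})-L_0(\theta^*)\le C\left(\frac K{\nv}+\frac{d\|w^*\|^2}{\nt}\right).
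\]
\end{corollary}

With $J$ identical neighbors, this gives $O(K/\nv+d/(J\nt))$ for all condition numbers. No error bound condition is needed, and the other nodes need not be close to the target. Both terms already arise in Gaussian mean estimation. The first is the cost of locating a point in a large $(K-1)$-dimensional simplex, and the second is the cost of estimating a mean from $J\nt$ samples.

For the lower bounds we use \emph{Gaussian instances}. A data point is $z=(i,y)$, with $i=0$ at the center and $i=1$ at the other nodes, and
\[
l(\theta;(i,y))=\Phi_i(\theta)-\langle y,\theta\rangle.
\]
At each node, $y$ is Gaussian with covariance $\sigma^2I$, so Assumption~\ref{as:noise} holds with $\nu=0$. A \emph{$Q$-query algorithm} sees the whole validation set and knows $p_1,\dots,p_K$, which amounts to $\nt=\infty$. It adaptively chooses at most $Q$ points, and at each it receives the values, gradients and Hessians of $\Phi_0$ and $\Phi_1$. It may be randomized, its other computation and its communication are unrestricted, and it may output any $\widetilde\theta\in\R^d$.

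\begin{theorem}[Query lower bound]\label{thm:oracle}
Fix $\kappa_0,\kappa_1>1$ and $\eta\in(0,1)$. There is $c=c(\kappa_0,\kappa_1,\eta)>0$ with the following property. Let $\mu_0,\mu_1,\sigma>0$, let $J$ be an integer, and suppose
\[
1/c\le J\le cK,\qquad d\ge2K,\qquad 0<\rho\le\frac{c\sigma}{\mu_0}\sqrt{\frac d{\nv}},\qquad Q\le(K/J)^{cJ}.
\]
For every $Q$-query algorithm there is a Gaussian instance such that:
\begin{enumerate}
\item[(i)] Assumption~\ref{as:curv} holds, $\|\theta^*\|=\rho$, and $\nabla^2\Phi_i$ is $\mu_i/(c\rho)$-Lipschitz.
\item[(ii)] Some $w$ that is uniform on $J$ nodes satisfies $\theta(w)=\theta^*$ if $\Gamma<0$, and $\|\theta(w)-\theta^*\|\le(\Gamma+\eta)\rho$ if $\Gamma\ge0$.
\item[(iii)] With probability at least $1-\eta$, the output satisfies $\|\widetilde\theta-\theta^*\|\ge(1-\eta)\rho$.
\end{enumerate}
\end{theorem}

Suppose first that $\Gamma<0$, and take $J=\lfloor cK\rfloor$ and the largest allowed $\rho$. Learnability holds exactly, yet $e^{\Omega(K)}$ queries leave an excess risk of $\Omega(\sigma^2d/(\mu_0\nv))$. Minimizing $\widehat L_0$ alone achieves this order on every Gaussian instance. With $\rho=1$, the constants in (i) do not depend on $d$, $K$ or $\nv$, and $\Omega(d)$ validation samples are needed to improve noticeably on the output $\widetilde\theta=0$. These instances also satisfy the error bound condition of \cite{huang} with exponent $2$ (Remark~\ref{rem:eb}). The next proposition, proved in Appendix~\ref{app:global}, shows that they are statistically easy.

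\begin{proposition}\label{prop:global}
Consider a Gaussian instance that satisfies Assumptions~\ref{as:curv} and \ref{as:learn} with $w^*\in\Delta_K^b$. With probability at least $0.9$, every global solution of \eqref{eq:Phat} satisfies
\[
\|\widehat\theta(\widehat w)-\theta^*\|\le\frac{320\kappa_1\sigma}{\mu_0}\sqrt{\frac K{\nv}}+\frac{100\kappa_0\sigma\|w^*\|}{\mu_1}\sqrt{\frac d{\nt}}.
\]
\end{proposition}

Above the threshold, and with enough training data, efficiency therefore costs a factor of order $d/K$ in excess risk.

Suppose next that $\Gamma\ge0$. Take $\rho=1$, $\nv$ a small multiple of $d$, and $d/K\to\infty$, so that the statistical error $K/\nv$ vanishes. By (ii) and (iii), the error of the algorithm is still at least $(1-\eta)/(\Gamma+\eta)$ times $\|\theta(w)-\theta^*\|$. Hence \emph{the factor $1/\Gamma$ in \eqref{eq:upper} is exactly optimal} among algorithms with $e^{o(K)}$ queries, and no finite factor is possible at $\Gamma=0$.

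The losses behind Theorem~\ref{thm:oracle} have exponentially long descriptions. To treat explicit losses, we use the standard conjecture on learning parities with noise (LPN); see \cite{bkw}.

\begin{assumption}[Hardness of LPN]\label{as:lpn}
Let $j$ be uniform in $\F_2^\lambda$. Given independent samples $(g,\langle g,j\rangle+e)$, with $g$ uniform in $\F_2^\lambda$ and $e\sim\mathrm{Bernoulli}(1/4)$ independent of $g$, every randomized polynomial-time algorithm recovers $j$ with probability $\lambda^{-\omega(1)}$.
\end{assumption}

\begin{theorem}[Lower bound for explicit losses]\label{thm:lpn}
Suppose Assumption~\ref{as:lpn} holds. Fix rational $\kappa_0,\kappa_1>1$ and $\eta\in(0,1)$, and let $\mu_0=\mu_1=\sigma=\rho=1$. There is $c>0$ such that, for every integer $p\ge3$, there is an efficiently samplable distribution of Gaussian instances with $K=\Theta(\lambda^2)$, $J=\sqrt K$ and $d=K+K^p$ that has the following properties.
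\begin{enumerate}
\item[(a)] Every instance satisfies (i) and (ii) of Theorem~\ref{thm:oracle}.
\item[(b)] $\Phi_0$ and $\Phi_1$ have a description of polynomial length, from which their values, gradients and Hessians can be computed in polynomial time.
\item[(c)] Every polynomial-time algorithm that is given this description, the distributions $p_1,\dots,p_K$, and $\nv\le cd/K^2$ validation samples achieves $\|\widetilde\theta-\theta^*\|<1-\eta$ with probability $\lambda^{-\omega(1)}$.
\end{enumerate}
\end{theorem}

Here real numbers are handled to polynomially many bits. Since $p$ is arbitrary, above the threshold no polynomial-time learner succeeds with $\mathrm{poly}(K)\,d^{1-\zeta}$ validation samples, for any fixed $\zeta>0$.

\section{Federated Learning Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} does not maintain weights. In each round the nodes supply $K$ directions, and the center uses fresh validation samples only to choose a step in their span. The validation noise is thereby confined to $K$ dimensions. In a round, each node sends and receives one vector, and the projection costs $O(dK^2)$ operations.

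\begin{algorithm}[ht]
\caption{Descent in the span of the node gradients}\label{alg:main}
\textbf{Input}: number of epochs $S$, epoch length $T$, smoothness constant $\kappa_0\mu_0$\\
Set $\theta^{(0)}=0$\\
\For{$s=1,\dots,S$}{
 Set $x_0=\theta^{(s-1)}$ and $\pi_s=2^{s-S-3}+1/(4S)$\\
 \For{$t=0,\dots,T-1$}{
  The center sends $x_t$ to all nodes\\
  Node $k$ returns the average $g_k$ of $\nabla l(x_t;z)$ over $\lceil\pi_s\nt/T\rceil$ unused samples\\
  The center computes the average $g_0$ of $\nabla l(x_t;z)$ over $\lceil\pi_s\nv/T\rceil$ unused samples\\
  $x_{t+1}=x_t-P_tg_0/(\kappa_0\mu_0)$, where $P_t$ is the orthogonal projection on $\mathrm{span}\{g_1,\dots,g_K\}$
 }
 $\theta^{(s)}=\frac1T\sum_{t=0}^{T-1}x_t$
}
\textbf{Return}: $\theta^{(S)}$
\end{algorithm}

The threshold has a geometric explanation. Under learnability, $\nabla L_0(\theta)$ and $\nabla L_{w^*}(\theta)$ make angles of at most $\phi_0$ and $\phi_1$ with the same vector $\theta-\theta^*$. If $\phi_0+\phi_1<\pi/2$, they cannot be orthogonal, so the span of the node gradients contains a descent direction for $L_0$. The following lemma, proved in Appendix~\ref{app:lemmas}, is a stable form of this observation.

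\begin{lemma}\label{lem:angle}
Suppose Assumption~\ref{as:curv} holds and $\Gamma>0$. For all $\theta\in\R^d$, $w\in\Delta_K$ and orthogonal projections $P$,
\begin{equation}\label{eq:key}
\Gamma\|\theta-\theta^*\|\le\|\theta(w)-\theta^*\|+\frac{\|P\nabla L_0(\theta)\|}{\mu_0}+\frac{\|(I-P)\nabla L_w(\theta)\|}{\mu_1}.
\end{equation}
\end{lemma}

If $\phi_0+\phi_1>\pi/2$, the two gradients can be orthogonal already in a plane. The lower bounds put exponentially many nearly orthogonal copies of such a plane into one pair of convex functions, at an arbitrarily small cost in the condition numbers. A query reveals only a bounded number of copies. The validation set suffices to recognize the right copy once it has been revealed, but it is too noisy to direct a query toward it.

\begin{remark}
Weights can be recovered from the output $\widetilde\theta$ if the node gradients at $\widetilde\theta$ are known. Let $\widetilde w$ minimize the convex function $\|\nabla L_w(\widetilde\theta)\|$ over $w\in\Delta_K$. Under Assumption~\ref{as:learn},
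$\mu_1\|\theta(\widetilde w)-\widetilde\theta\|\le\|\nabla L_{w^*}(\widetilde\theta)\|\le\kappa_1\mu_1\|\widetilde\theta-\theta^*\|$.
So $\widetilde w$ is an approximate global minimizer of the possibly non-convex function $L_0(\theta(w))$.
\end{remark}

\section{Conclusion}
For smooth and strongly convex losses, the existence of good weights yields an efficient gain over local training below the threshold \eqref{eq:threshold}, and in the worst case it does not above the threshold. Stronger structure, such as a target that is a mixture of the nodes, restores efficiency at every condition number. We have not settled the exactly learnable case on the boundary $\Gamma=0$, and the constant $c$ in our lower bounds deteriorates quickly near it. Our hard losses are specially constructed, so the complexity of narrower classes, such as least squares with node-dependent covariances, also remains open.

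\appendix
\section{Technical Lemmas}\label{app:lemmas}
We first prove Lemma~\ref{lem:angle}, and then build the instances used in both lower bounds.

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Write $s_i=\sin\phi_i$, $c_i=\cos\phi_i$ and $m_i=\mu_i(1+\kappa_i)/2$, so that
\begin{equation}\label{eq:mid}
m_i(1-s_i)=\mu_i,\qquad m_i(1+s_i)=\kappa_i\mu_i.
\end{equation}
Let $f$ be $\mu_i$-strongly convex with a $\kappa_i\mu_i$-Lipschitz gradient, let $v=\theta-\argmin f$, and let $\Pi$ be an orthogonal projection. We claim that
\begin{equation}\label{eq:cone}
c_i\|\Pi v\|-s_i\|(I-\Pi)v\|\le\|\Pi\nabla f(\theta)\|/\mu_i.
\end{equation}
Put $x=\|(I-\Pi)v\|$, $y=\|\Pi v\|$ and $g=y-s_ix/c_i$. The left side of \eqref{eq:cone} is $c_ig$, so we may assume $g>0$. Since $(x,y)=(x/c_i)(c_i,s_i)+g(0,1)$, we have $\|v\|\le x/c_i+g$. By \eqref{eq:mid}, the map $\theta\mapsto\nabla f(\theta)/m_i-\theta$ is $s_i$-Lipschitz, and so $\|\nabla f(\theta)/m_i-v\|\le s_i\|v\|$. Therefore
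\[
\|\Pi\nabla f(\theta)\|/m_i\ge y-s_i\|v\|\ge(1-s_i)g.
\]
This gives $g\le\|\Pi\nabla f(\theta)\|/\mu_i$ and proves \eqref{eq:cone}.

Now let $X=\|P(\theta-\theta^*)\|$ and $Y=\|(I-P)(\theta-\theta^*)\|$. Apply \eqref{eq:cone} to $(L_0,P)$ and to $(L_w,I-P)$. Its left side is $1$-Lipschitz in $v$ by the Cauchy--Schwarz inequality, so
\[
c_0X-s_0Y\le A:=\frac{\|P\nabla L_0(\theta)\|}{\mu_0},\qquad
c_1Y-s_1X\le B:=\frac{\|(I-P)\nabla L_w(\theta)\|}{\mu_1}+\|\theta(w)-\theta^*\|.
\]
As $\Gamma=c_0c_1-s_0s_1$, nonnegative combinations of these inequalities give $\Gamma X\le c_1A+s_0B$ and $\Gamma Y\le s_1A+c_0B$. Hence $\Gamma\|\theta-\theta^*\|\le\|A(c_1,s_1)+B(s_0,c_0)\|\le A+B$.
\end{proof}

For $\epsilon\in(0,1/2]$, set
\[
\tau=e^{-1/\epsilon},\qquad\delta=\epsilon\tau^2/4.
\]
A \emph{family} is a finite collection of pairs $(a_j,u_j)$ of unit vectors in $\R^d$ of the following form. The vector $a_j$ equals $J^{-1/2}\sum_{k\in\mathcal J_j}e_k$ for a set $\mathcal J_j\subset\mathcal K$ of size $J$, and $u_j$ is supported on the last $d-K$ coordinates. The family is \emph{incoherent} if $|\langle a_j,a_{j'}\rangle|\le\delta$ and $|\langle u_j,u_{j'}\rangle|\le\delta$ whenever $j\ne j'$. Let $A_j$ be the $2\times d$ matrix with rows $a_j$ and $u_j$.

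Fix a piecewise polynomial $C^3$ function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$, and put $\chi(-\infty)=0$. For a symmetric $2\times2$ matrix $R$ with $\|R\|\le1$, define
\begin{equation}\label{eq:Psi}
\Psi_R(\theta):=\frac12\sum_j\chi\left(\epsilon\log\frac{\|A_j\theta\|^2}{1+\|\theta\|^2}\right)\langle A_j\theta,RA_j\theta\rangle.
\end{equation}
We call $j$ \emph{active} at $\theta$ if $\|A_j\theta\|^2\ge\tau^2(1+\|\theta\|^2)$. An inactive term vanishes in a neighborhood of $\theta$. In particular, $\Psi_R$ is $C^3$ for every family.

\begin{lemma}\label{lem:psi}
There is an absolute constant $C_0$ such that the following hold for every incoherent family.
\begin{enumerate}
\item[(a)] For every $\theta$, at most $4/\tau^2$ indices satisfy $\|A_j\theta\|^2\ge\frac{\tau^2}2(1+\|\theta\|^2)$.
\item[(b)] $\|\nabla^2\Psi_R\|\le1+C_0\epsilon$ everywhere, and $\nabla^2\Psi_R$ is $(C_0/\tau)$-Lipschitz.
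\item[(c)] If $v\in\R^2$ and $\|v\|^2/(1+\|v\|^2)>\tau$, then $\nabla\Psi_R(A_j^\top v)=A_j^\top Rv$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $A_jA_j^\top=I$ and $\|A_jA_{j'}^\top\|\le\delta$ for $j\ne j'$. So, for every index set $\mathcal I$,
\begin{equation}\label{eq:gram}
\Big\|\sum_{j\in\mathcal I}A_j^\top A_j\Big\|=\big\|(A_jA_{j'}^\top)_{j,j'\in\mathcal I}\big\|\le1+|\mathcal I|\delta.
\end{equation}
For the set in (a), this yields $|\mathcal I|\tau^2/2\le1+|\mathcal I|\tau^2/4$, which proves (a).

For (b), fix $\theta$ and a unit vector $h$, and let $\mathcal I$ be the active set. By (a), the right side of \eqref{eq:gram} is at most $1+\epsilon$. For $j\in\mathcal I$, put
\[
U_j=\|A_j\theta\|^2,\qquad U=1+\|\theta\|^2,\qquad x_j=\frac{\|A_jh\|}{\sqrt{U_j}}+\frac1{\sqrt U}\le\frac2\tau.
\]
Then
\[
\sum_{j\in\mathcal I}\|A_jh\|^2\le1+\epsilon,\qquad\sum_{j\in\mathcal I}U_jx_j^2\le2\sum_{j\in\mathcal I}\Big(\|A_jh\|^2+\frac{U_j}U\Big)\le4(1+\epsilon).
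\]
Write the $j$th term of \eqref{eq:Psi} as $\chi_jF_j$, where $F_j=\frac12\langle A_j\theta,RA_j\theta\rangle$. Derivatives below are taken along $h$, and $C$ denotes absolute constants. For $1\le r\le3$ and vectors $p\neq0$ and $p'$, the $r$th derivative of $t\mapsto\log\|p+tp'\|^2$ at $0$ has absolute value at most $C(\|p'\|/\|p\|)^r$. Apply this with $p=A_j\theta$ and with $p=(1,\theta)$. The chain rule then gives $|\chi_j^{(r)}|\le C\epsilon x_j^r$ for $1\le r\le3$. Also, $|F_j^{(r)}|\le U_jx_j^r$ for $0\le r\le3$, and $|F_j''|\le\|A_jh\|^2$. By the product rule,
\[
|(\chi_jF_j)''|\le\|A_jh\|^2+C\epsilon U_jx_j^2,\qquad|(\chi_jF_j)'''|\le CU_jx_j^3.
\]
Summing over $\mathcal I$ bounds the second and third directional derivatives of $\Psi_R$ by $1+C\epsilon$ and $C/\tau$. Polarization then gives (b).

For (c), at $\theta=A_j^\top v$ we have $\|A_{j'}\theta\|\le\delta\|v\|$ for $j'\ne j$, so these indices are inactive. The $j$th cutoff equals $1$ near $\theta$. Thus $\Psi_R=F_j$ near $\theta$.
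\end{proof}

We now fix the parameters, given $\kappa_0,\kappa_1>1$ and $\eta$. Choose angles $0<\alpha_i<\phi_i$ such that
\[
\alpha_0+\alpha_1=\pi/2\ \text{ if }\Gamma<0,\qquad 0<\cos(\alpha_0+\alpha_1)\le\Gamma+\eta\ \text{ if }\Gamma\ge0.
\]
Let $v_0=(\sin\alpha_0,\cos\alpha_0)$, $v_1=(\cos\alpha_1,\sin\alpha_1)$ and $\beta=\langle v_0,v_1\rangle=\sin(\alpha_0+\alpha_1)$. Let $R_0$ and $R_1$ be the reflections of the plane with $R_0v_0=(-1,0)$ and $R_1v_1=(0,-1)$. Then
\begin{equation}\label{eq:plane}
v_0+\sin\alpha_0\,R_0v_0=(0,\cos\alpha_0),\qquad v_1+\sin\alpha_1\,R_1v_1=(\cos\alpha_1,0).
\end{equation}
Choose $\epsilon$ so small that $(1+C_0\epsilon)\sin\alpha_i\le\sin\phi_i$ for $i=0,1$, $2\tau\le\eta$, and $\tau<\beta^2/(1+\beta^2)$. These choices depend only on $\kappa_0,\kappa_1,\eta$, and we may take $\epsilon$ rational and $\sin\alpha_i$ algebraic.

A family and an index $j$ define a Gaussian instance as follows. With $m_i=\mu_i(1+\kappa_i)/2$, the losses are given by
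\begin{equation}\label{eq:Phi}
\Phi_i(\theta)=m_i\Big(\tfrac12\|\theta\|^2+\rho^2\sin\alpha_i\,\Psi_{R_i}(\theta/\rho)\Big),\qquad i=0,1,
\end{equation}
and the means of $y$ are
\begin{equation}\label{eq:means}
m_0\rho\cos\alpha_0\,u_j\ \text{ at the center},\qquad m_1\rho\beta\cos\alpha_1\sqrt J\,e_k\ \text{ at node }k\in\mathcal K.
\end{equation}
Only the validation distribution depends on $j$.

\begin{lemma}\label{lem:instance}
If the family is incoherent, this instance satisfies (i) and (ii) of Theorem~\ref{thm:oracle} for all sufficiently small $c$. Moreover, if $j$ is inactive at $\theta/\rho$, then $\|\theta-\theta^*\|\ge(1-\eta)\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:psi}(b) and \eqref{eq:mid}, the eigenvalues of $\nabla^2\Phi_i$ lie in $[\mu_i,\kappa_i\mu_i]$, and $\nabla^2\Phi_i$ is $C_0\kappa_i\mu_i/(\tau\rho)$-Lipschitz. By Lemma~\ref{lem:psi}(c) and \eqref{eq:plane},
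\[
\nabla\Phi_0(\rho A_j^\top v_0)=m_0\rho\cos\alpha_0\,u_j,\qquad\nabla\Phi_1(\rho\beta A_j^\top v_1)=m_1\rho\beta\cos\alpha_1\,a_j.
\]
Let $w$ be uniform on $\mathcal J_j$. Comparing with \eqref{eq:means} shows that $\theta^*=\rho A_j^\top v_0$ and $\theta(w)=\rho\beta A_j^\top v_1$. Hence $\|\theta^*\|=\rho$ and $\|\theta(w)-\theta^*\|=\rho\sqrt{1-\beta^2}=\rho\cos(\alpha_0+\alpha_1)$. This proves (i) and (ii).

Finally, suppose $j$ is inactive at $x=\theta/\rho$, and let $U=1+\|x\|^2\ge1$. Then
\[
\|\theta-\theta^*\|^2/\rho^2=U-2\langle A_jx,v_0\rangle\ge U-2\tau\sqrt U\ge1-2\tau\ge(1-\eta)^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:eb}
Suppose $\Gamma<0$ and let $w^*$ be uniform on $\mathcal J_j$. The map $\nabla\Phi_1$ is $2m_1$-Lipschitz, so \eqref{eq:means} gives $\|\theta(w)-\theta^*\|\ge\frac12\rho\beta\cos\alpha_1\sqrt J\,\|w-w^*\|$ for all $w\in\Delta_K$. By strong convexity, $L_0(\theta(w))$ grows at least quadratically away from $w^*$.
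\end{remark}

\section{Proofs of Main Theorems and Corollaries}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\sum_s\pi_s\le1/2$, a node with $n$ samples uses at most $n/2+ST\le n$ of them. All iterates have finite second moments, by induction.

Fix an epoch $s$. Write $\Lambda=\kappa_0\mu_0$ and $\sigma_t=\sigma+\nu\|x_t-\theta^*\|$. Given $x_t$ and $P_t$, the vector $g_0$ has mean $\nabla L_0(x_t)$ and covariance at most $\sigma_t^2T/(\pi_s\nv)\cdot I$. The rank of $P_t$ is at most $K$. Smoothness of $L_0$ therefore gives
\begin{align*}
\E L_0(x_{t+1})&\le\E\Big[L_0(x_t)-\frac1\Lambda\langle\nabla L_0(x_t),P_tg_0\rangle+\frac1{2\Lambda}\|P_tg_0\|^2\Big]\\
&\le\E L_0(x_t)-\frac1{2\Lambda}\E\|P_t\nabla L_0(x_t)\|^2+\frac{KT}{2\Lambda\pi_s\nv}\E\sigma_t^2.
\end{align*}
For a random sequence $(Y_t)$, let $[Y_t]:=(\frac1T\sum_{t=0}^{T-1}\E\|Y_t\|^2)^{1/2}$, which is a norm. Put $r=[x_t-\theta^*]$ and $r_s=(\E\|\theta^{(s)}-\theta^*\|^2)^{1/2}$. Then $r_s\le r$ by Jensen's inequality, and $[\sigma_t]\le\sigma+\nu r$. Summing the last display over $t$ and using $L_0(x_0)-L_0(\theta^*)\le\frac\Lambda2\|x_0-\theta^*\|^2$, we obtain
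\begin{equation}\label{eq:inspan}
[P_t\nabla L_0(x_t)]\le\frac{\Lambda r_{s-1}}{\sqrt T}+(\sigma+\nu r)\sqrt{\frac{KT}{\pi_s\nv}}.
\end{equation}
Next, $(I-P_t)\sum_kw_kg_k=0$, so $\|(I-P_t)\nabla L_w(x_t)\|\le\|\sum_kw_k(g_k-\nabla L_k(x_t))\|$. Given $x_t$, these summands are independent and centered. Hence
\begin{equation}\label{eq:offspan}
[(I-P_t)\nabla L_w(x_t)]\le(\sigma+\nu r)\|w\|\sqrt{\frac{dT}{\pi_s\nt}}.
\end{equation}
Apply Lemma~\ref{lem:angle} to each pair $(x_t,P_t)$, take the norm $[\cdot]$, and insert \eqref{eq:inspan} and \eqref{eq:offspan}. With $D=\|\theta(w)-\theta^*\|/\Gamma$, the choice of $T$ gives
\[
r\le D+\eta r_{s-1}+(\sigma+\nu r)\,\mathcal E(w)/\sqrt{\pi_s}.
\]
Since $\pi_s\ge1/(4S)$, the coefficient of $r$ on the right is at most $\eta$. Since also $\pi_s\ge2^{s-S-3}$,
\[
(1-\eta)r_s\le D+\eta r_{s-1}+\sqrt8\cdot2^{(S-s)/2}\sigma\mathcal E(w).
\]
Unrolling this recursion, with $\eta/(1-\eta)\le1/3$, yields
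\[
r_S\le3^{-S}r_0+\frac D{1-2\eta}+\frac{(4/3)\sqrt8}{1-\sqrt2/3}\,\sigma\mathcal E(w).
\]
The last numerical factor is less than $8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In the first case, apply Theorem~\ref{thm:upper} with $w=w^*$ and $\eta=1/4$. Its conditions hold for large $C$. Then use $9^{-S}\le1/\nv$ and $L_0(\theta)-L_0(\theta^*)\le\frac{\kappa_0\mu_0}2\|\theta-\theta^*\|^2$. Under Assumption 3$'$ we have $\nabla L_0=\nabla L_{w^*}$, so
\[
\mu_0\|\theta-\theta^*\|\le\|\nabla L_0(\theta)\|\le\|P\nabla L_0(\theta)\|+\|(I-P)\nabla L_{w^*}(\theta)\|.
\]
This is \eqref{eq:key} for $w=w^*$, with $\Gamma$ replaced by $1$ and $\mu_1$ by $\mu_0$. The proof of Theorem~\ref{thm:upper} uses $\Gamma$ and $\mu_1$ only through \eqref{eq:key}, so it applies with these values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $H=J\log(K/J)$ and $d'=d-K$. For small $c$ we have $1/c\le H\le K\le d'$, $d\le2d'$ and $Q\le e^{cH}$. We use the standard bound
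\begin{equation}\label{eq:cap}
\mathbb P(|\langle u,v\rangle|\ge t)\le2e^{-d't^2/2}
\end{equation}
for $u$ uniform on the unit sphere of $\R^{d'}$ and a fixed $v$ with $\|v\|\le1$.

\emph{Step 1: two families.} A uniformly random $J$-subset of $\mathcal K$ meets a fixed one in at least $i=\lfloor\delta J\rfloor+1$ elements with probability at most
\[
\binom Ji\Big(\frac JK\Big)^i\le\Big(\frac{eJ}{\delta K}\Big)^{\delta J}\le e^{-\delta H/2},
\]
provided $c\le(\delta/e)^2$. A greedy choice therefore gives $N=\lceil e^{\delta^2H/8}\rceil$ sets $\mathcal J_1,\dots,\mathcal J_N$ whose pairwise intersections have size at most $\delta J$. These sets determine $a_1,\dots,a_N$.

Independently draw $j$ uniformly from $\{1,\dots,N\}$ and $u,u_1,\dots,u_N$ uniformly from the unit sphere of the last $d'$ coordinates. The \emph{reference family} is $(a_i,u_i)_{i\le N}$. The \emph{planted family} is obtained from it by replacing $u_j$ with $u$. By \eqref{eq:cap}, each of them fails to be incoherent with probability at most $N^2e^{-d'\delta^2/2}\le4e^{-\delta^2K/4}$.

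Draw the validation set with mean $m_0\rho\cos\alpha_0\,u$. Run the algorithm twice, with this validation set and the same random seed, answering its queries by \eqref{eq:Phi} once for each family. (On an invalid instance, we stop it after $Q$ queries and let a missing output be $0$.) The planted run is a run on the instance defined by the planted family and $j$. The reference run is independent of $j$.

\emph{Step 2: the reference run misses the planted plane.} Let $x$ be $1/\rho$ times a query point or the output of the reference run. There are at most $Q+1$ such points. Call $x$ \emph{bad} if
\begin{equation}\label{eq:bad}
\langle a_j,x\rangle^2+\langle u_j,x\rangle^2\ge\tfrac{\tau^2}2(1+\|x\|^2)\qquad\text{or}\qquad\langle u,x\rangle^2\ge\tfrac{\tau^2}2(1+\|x\|^2).
\end{equation}
Given an incoherent reference family and the reference run, $j$ is still uniform. By Lemma~\ref{lem:psi}(a), the first event then has probability at most $4/(\tau^2N)$.

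For the second event, let $\mathbb P_0$ be the law of the same experiment with validation samples of mean zero. Under $\mathbb P_0$ the point $x$ is independent of $u$, so by \eqref{eq:cap} the event has probability at most $2e^{-\tau^2d'/4}$. The likelihood ratio of the true law with respect to $\mathbb P_0$ has second moment
\[
\exp\big(\nv m_0^2\rho^2\cos^2\alpha_0/\sigma^2\big)\le\exp(c^2\kappa_0^2d)\le\exp(\tau^2d'/8),
\]
provided $c\le\tau/(4\kappa_0)$. By the Cauchy--Schwarz inequality, the true probability of the event is at most $2e^{-\tau^2d'/16}$.

Thus both families are incoherent and no point is bad, except with probability at most
\[
8e^{-\delta^2K/4}+(e^{cH}+1)\big(4\tau^{-2}e^{-\delta^2H/8}+2e^{-\tau^2K/16}\big).
\]
Since $1/c\le H\le K$, this is at most $\eta$ for small $c$.

\emph{Step 3: the two runs coincide.} If $x$ is not bad, then by \eqref{eq:bad} the index $j$ is inactive at $x$ in both families. All other terms of \eqref{eq:Psi} are the same for the two families, so the two versions of $\Phi_0,\Phi_1$ agree in a neighborhood of $\rho x$. On the event of Step 2, induction over the queries shows that the two runs are identical and that $j$ is inactive at $\widetilde\theta/\rho$. Lemma~\ref{lem:instance} then gives $\|\widetilde\theta-\theta^*\|\ge(1-\eta)\rho$. By averaging, there are an incoherent planted family and an index $j$ for which this has conditional probability at least $1-\eta$. That instance satisfies (i) and (ii) by Lemma~\ref{lem:instance}.
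\end{proof}

The proof of Theorem~\ref{thm:lpn} uses the following result of Guruswami and Sudan~\cite{gs}. \emph{Given $n$ distinct points of $\F_q^2$, one can list, in time polynomial in $n$ and $q$, all polynomials of degree at most $\lambda$ whose graphs contain more than $\sqrt{\lambda n}$ of the points.}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
\emph{Step 1: an explicit family.} Let $q$ be the least power of two with $q\ge\lambda/\delta^3$. Set $K=q^2$, $J=q$ and $B=K^{p-1}$, so that $d=(B+1)K$. Identify $\mathcal K$ with $\F_q^2$. For $j\in\F_2^\lambda$, let $f_j(x)=\sum_{i=1}^{\lambda}j_ix^{i-1}$ and let $\mathcal J_j$ be the graph of $f_j$. We also regard $a_j$ as a vector of $\R^K$. Two distinct graphs share fewer than $\lambda$ points, so $0\le\langle a_j,a_{j'}\rangle\le\lambda/q\le\delta$ for $j\ne j'$.

Let $W$ be the orthogonal $K\times K$ matrix defined by
\[
(Wv)(x,y)=q^{-1/2}\sum_{y'\in\F_q}(-1)^{\mathrm{Tr}(yy')}v(x,y'),
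\]
where $\mathrm{Tr}:\F_q\to\F_2$ is the trace. The vector $X(j):=\sqrt K\,Wa_j$ has entries $(-1)^{\mathrm{Tr}(yf_j(x))}$, and each exponent is an $\F_2$-linear function of $j$. Draw independent uniformly random invertible matrices $M_1,\dots,M_B\in\F_2^{\lambda\times\lambda}$, and let the last $BK$ coordinates of $u_j$ be
\[
B^{-1/2}\big(Wa_{M_1j},\dots,Wa_{M_Bj}\big).
\]
Since every $M_b$ is invertible, this family is incoherent. We draw $j$ uniformly and use the instance \eqref{eq:Phi}--\eqref{eq:means}. Its losses are described by $M_1,\dots,M_B$. Lemma~\ref{lem:instance} gives (a).

\emph{Step 2: listing the active indices.} Given a unit vector $v\in\R^K$, we first show how to list all $j$ with $|\langle a_j,v\rangle|>\tau$. Call a coordinate $k$ heavy if $|v_k|\ge\tau/(2\sqrt q)$. There are at most $4q/\tau^2$ heavy coordinates. For such a $j$ we have $\sum_{k\in\mathcal J_j}|v_k|>\tau\sqrt q$, and the coordinates that are not heavy contribute at most $\tau\sqrt q/2$. By the Cauchy--Schwarz inequality, $\mathcal J_j$ contains more than $\tau^2q/4$ heavy coordinates. Since $\lambda/q\le\delta^3\le\tau^6/512$, we have $\tau^2q/4\ge2\sqrt{4\lambda q/\tau^2}$. So the algorithm of \cite{gs}, applied to the heavy coordinates, finds $f_j$. The spare factor of $2$ absorbs rounding errors.

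Now split $\theta=(\theta_0,\dots,\theta_B)$ into blocks of length $K$. Suppose that $|\langle a_j,\theta_0\rangle|\le\tau\|\theta_0\|$ and that $|\langle a_{M_bj},W^\top\theta_b\rangle|\le\tau\|\theta_b\|$ for all $b\ge1$. Then $\|A_j\theta\|^2\le\tau^2\|\theta\|^2$, so $j$ is inactive. We can therefore find all active indices by decoding each nonzero block and inverting the matrices $M_b$. Only active indices contribute to \eqref{eq:Psi} and its derivatives, which proves (b).

\emph{Step 3: simulating the learner's input.} Given LPN samples with secret $j$, we generate $M_1,\dots,M_B$ and a validation set whose joint law is within total variation distance $Be^{-K}$ of the true one. The sample mean $\bar y$ is sufficient for a Gaussian mean: adding independent centered Gaussian residuals to it produces the samples. So it is enough to generate $\sqrt{\nv}\,\bar y$. Its block $0$ is standard Gaussian. The other blocks, together with their matrices, are independent given $j$, and block $b$ must have the law
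\[
Y\sim N(\gamma X,I_K),\qquad X=X(M_bj)\in\{\pm1\}^K,\qquad\gamma=m_0\cos\alpha_0\sqrt{\nv/(BK)}.
\]
For small $c$, the bound $\nv\le cd/K^2$ gives $\gamma\le1/(10K)$.

The law of $(|Y_k|)_k$ does not depend on $X$, so we sample these magnitudes directly. We abort if $\sum_k|Y_k|>4K$, which has probability at most $e^{-K}$. Put $h_k=\tanh(\gamma|Y_k|)$, and let a subscript $\mathcal I$ on $h$, $X$ or $\zeta$ denote the product of the coordinates in $\mathcal I\subset\mathcal K$. Given the magnitudes and $M_b$, the vector $\zeta$ of signs of $Y$ must have the density
\begin{equation}\label{eq:fourier}
\prod_k(1+h_kX_k\zeta_k)=1+\sum_{\mathcal I\ne\emptyset}h_{\mathcal I}X_{\mathcal I}\zeta_{\mathcal I}
\end{equation}
with respect to the uniform distribution on $\{\pm1\}^K$. Note that $\sum_{\mathcal I\ne\emptyset}2h_{\mathcal I}\le2(e^{0.4}-1)<1$.

Choose each nonempty $\mathcal I$ with probability $2h_{\mathcal I}$. With the remaining probability, draw $M_b$ and $\zeta$ uniformly and independently. Because $h_{\mathcal I}$ is a product, $\mathcal I$ can be sampled one coordinate at a time in polynomial time. If a set $\mathcal I$ is chosen, use the linearity from Step 1 to compute $v\in\F_2^\lambda$ such that $X(j')_{\mathcal I}=(-1)^{\langle v,j'\rangle}$ for all $j'$. Then proceed as follows.
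\begin{itemize}
\item If $v\ne0$, take a fresh LPN sample $(g,o)$, discarding samples with $g=0$. Draw $M_b$ uniformly among the invertible matrices with $M_b^\top v=g$.
\item If $v=0$, draw $M_b$ uniformly and, independently, $o\sim\mathrm{Bernoulli}(1/4)$.
\end{itemize}
In both cases $M_b$ is uniform, and $o$ equals $\langle v,M_bj\rangle$ plus $\mathrm{Bernoulli}(1/4)$ noise independent of $M_b$. Finally, draw $\zeta$ uniformly subject to $\zeta_{\mathcal I}=(-1)^o$.

Given $\mathcal I$ and $M_b$, the density of $\zeta$ is $1+\frac12X_{\mathcal I}\zeta_{\mathcal I}$. The matrix $M_b$ is independent of the choice of $\mathcal I$, so averaging over that choice gives exactly \eqref{eq:fourier}. Carrying out the simulation to polynomially many bits changes the law of the learner's rounded input by a negligible amount.

\emph{Step 4: recovering the secret.} The distributions $p_1,\dots,p_K$ do not depend on $j$, so Step 3 supplies the learner's whole input. If its output satisfies $\|\widetilde\theta-\theta^*\|<1-\eta$, then $j$ is active at $\widetilde\theta$ by Lemma~\ref{lem:instance}. By Step 2 and Lemma~\ref{lem:psi}(a), we can compute a list of at most $4/\tau^2$ indices that contains every active one. A random member of this list equals $j$ with probability at least $\tau^2/4$, which is a constant. Assumption~\ref{as:lpn} now implies (c).
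\end{proof}

\section{Generalization Performance of the Global Bilevel Solution}\label{app:global}
The following proof is a standard localization argument.

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Let $\bar y_k$ be the sample mean at node $k$. Then $\widehat\theta(w)=(\nabla\Phi_1)^{-1}(\sum_kw_k\bar y_k)$, and $(\nabla\Phi_1)^{-1}$ is $1/\mu_1$-Lipschitz. Put $\bar\theta=\widehat\theta(w^*)$ and $E=\|\bar\theta-\theta^*\|$. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:E}
E\le\frac{20\sigma\|w^*\|}{\mu_1}\sqrt{\frac d{\nt}}.
\end{equation}
Condition on the training data. We have $\widehat L_0(\theta)=L_0(\theta)-\langle\xi,\theta\rangle$ with $\xi\sim N(0,\sigma^2I/\nv)$. Define
\[
Z(r)=\sup\big\{\langle\xi,\widehat\theta(w)-\bar\theta\rangle:\ w\in\Delta_K^b,\ \|\widehat\theta(w)-\bar\theta\|\le r\big\}\ge0.
\]
The vectors $\sum_kw_k\bar y_k$ that occur in this supremum lie in a ball of radius $\kappa_1\mu_1r$ in a subspace of dimension at most $K$. The Sudakov--Fernique inequality therefore gives $\E Z(r)\le\kappa_1r\sigma\sqrt{K/\nv}$.

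Let $D=\|\widehat\theta(\widehat w)-\bar\theta\|$. Strong convexity, the bound $\|\nabla L_0(\bar\theta)\|\le\kappa_0\mu_0E$, and the optimality of $\widehat w$ give
\[
\frac{\mu_0}2D^2-\kappa_0\mu_0ED\le L_0(\widehat\theta(\widehat w))-L_0(\bar\theta)\le Z(D).
\]
Set $r_0=320\kappa_1\sigma\sqrt{K/\nv}/\mu_0$, and suppose $D>\max\{r_0,4\kappa_0E\}$. Then $Z(D)\ge\mu_0D^2/4$, so $Z(2^ir_0)\ge\mu_04^{i-2}r_0^2$ for some $i\ge1$. By Markov's inequality, this has probability at most $\sum_{i\ge1}2^{-i}/20=0.05$. Otherwise $\|\widehat\theta(\widehat w)-\theta^*\|\le D+E\le r_0+5\kappa_0E$, and \eqref{eq:E} completes the proof.
\end{proof}

\end{document}
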